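# Convexity Properties of the Sublevel Sets of KL Divergence in Exponential Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference minimizes the Kullback-Leibler (KL) divergence $D(q\Vert p)$ over its first argument, often in the natural parameters $\theta$ of $q$. Datar and Ay observed that the sublevel sets of this loss can be non-convex in the $\theta$ coordinates, even on the full probability simplex. In this work, we determine exactly which sublevel sets are convex, for every target $p$ and in every dimension. A proper sublevel set is convex if and only if its level is at most an explicit threshold $c_1$, which depends only on the two smallest probabilities of $p$. The threshold satisfies $(2-4/e)\,p_{\min}<1-e^{-c_1}<(1-e^{-2})\,p_{\min}$, and both constants are optimal. On every exponential subfamily, Euclidean and natural gradient flows initialized below $c_1$ converge to the global minimizer, and no larger level has this property. We also compute the lowest levels at which saddle points of higher index can occur. Beyond the threshold, convexity has a sharp, dimension-free substitute: the quantity $1-e^{-D(q\Vert p)}$ is subadditive under averaging of natural parameters. Our analysis rests on a separable form of the loss, which reduces the question to an extremal problem with three outcomes.

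## 1 Introduction

The minimization of the KL divergence $D(q\Vert p)$ over an exponential family of distributions $q$ underlies mean-field methods and variational inference, and it is well known to admit several local minima (see, e.g., Wainwright & Jordan, 2008; Minka, 2005). Up to scaling and an additive constant, the same loss arises in entropy-regularized policy optimization for bandits, where gradient descent over the full simplex converges globally despite the lack of convexity (Mei et al., 2020). In their comparison of Euclidean and natural gradient descent, Datar & Ay (2025) examine both arguments of the KL divergence in both mixture and exponential coordinates. Three of the four resulting functions are convex. For the fourth, $\mathcal L_p^*(\theta)=D(q_\theta\Vert p)$, their Figure 2 exhibits non-convex sublevel sets, and their convergence analysis of this function assumes a sufficiently small initial loss.

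Since the Hessian at the optimum is positive definite, very small sublevel sets are convex. This raises two questions: *at which level is convexity lost, and how badly can it fail afterwards?* Exponential subfamilies are the affine subspaces of the $\theta$ coordinates, so the answers apply to variational inference on all such families at once.

The sets in question are Bregman balls whose variable is the second argument of the Bregman divergence. Such balls need not be convex (Boissonnat et al., 2010). The closest quantitative result that we know of is due to Edelsbrunner et al. (2019, Theorem 12), who locate the loss of convexity for the Itakura-Saito divergence within a factor of two. For the KL divergence, an exact curvature constant depending on the two smallest probabilities was obtained recently (arXiv:2612.33664, Theorem B.1), but it concerns the other argument in mixture coordinates, where the function is convex. To our knowledge, neither of the two questions has been answered for $\mathcal L_p^*$. Our contributions are the following:

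1. We classify the convex sublevel sets for every target (Theorem 6). The threshold $c_1$ is explicit, and we give its optimal bounds in terms of the smallest probability. The main step is the extremal problem solved in Lemma 4.

2. We find the lowest level $c_k$ at which a critical point on an exponential subfamily can have $k$ non-positive Hessian eigenvalues, provided that the $k+1$ rarest outcomes have total mass at most $7/8$ (Theorem 5). For $k=1$ this condition always holds.

3. We show that $c_1$ is the exact level below which Euclidean and natural gradient flows find the global minimizer on every exponential subfamily (Theorem 7).

4. We prove that $1-e^{-\mathcal L_p^*}$ is subadditive under convex combinations of $\theta$, and that this bound is optimal (Theorem 8).

The same approach closes the gap in the result of Edelsbrunner et al. This is presented in Appendix A.

### Notation

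Let $S_n$ be the set of strictly positive probability distributions on $N=n+1$ outcomes. We assume $n\geq2$, since for $n=1$ all sublevel sets are intervals. The target $p\in S_n$ is labeled so that $p_1\leq p_2\leq\dots\leq p_N$. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis vectors of $\mathbb R^N$, and $g^\perp$ for the Euclidean orthogonal complement of $g$. Products, quotients and functions of vectors are taken entrywise, and logarithms are natural.

## 2 Information Geometry Preliminaries and a Separable Form of the Loss

In this section, we fix the coordinates and derive the representation of the loss used throughout. For background on information geometry, see Amari (2016).

### 2.1 Exponential Coordinates and Exponential Subfamilies

Every $q\in S_n$ can be written as $q_\theta\propto e^{\theta}$, where $\theta\in\mathbb R^N$ is unique up to multiples of $\mathbf 1$. We regard $\theta$ as a point of $\mathbb R^N/\mathbb R\mathbf 1$. Setting $\theta_N=0$ gives the usual $\theta$ coordinates, and all convexity statements below are invariant under affine changes of these coordinates. We abbreviate $\mathcal L_p^*$ to $\mathcal L$ and write
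$$
\mathcal L(\theta)=\sum_{i=1}^N [q_\theta]_i\log\frac{[q_\theta]_i}{p_i},\qquad \mathcal S_c=\{\theta:\mathcal L(\theta)\leq c\}.
$$
The supremum of $\mathcal L$ is $\log(1/p_1)$, so $\mathcal S_c$ is the whole space exactly when $c\geq\log(1/p_1)$. An *exponential subfamily* is an affine subspace $\mathcal E$ of the $\theta$ coordinates.

### 2.2 A Separable Form of the Loss

Define
$$
\chi(z)=1+(z-1)e^z,\qquad \chi'(z)=ze^z,\qquad \chi''(z)=(1+z)e^z,\qquad G(z)=\frac{\chi'(z)^2}{\chi''(z)}=\frac{z^2e^z}{1+z}.
$$
The function $\chi$ decreases from $1$ to $0$ on $(-\infty,0]$ and increases to $\infty$ on $[0,\infty)$. A *configuration* is a pair $(P,z)$ consisting of a positive probability vector and a real vector of the same length. Its value is
$$
\Phi(P,z)=\sum_iP_i\chi(z_i).
$$
We call it *balanced* if $\sum_iP_i\chi'(z_i)=0$, in which case $\Phi(P,z)=1-\sum_iP_ie^{z_i}$.

**Lemma 1 (Separable form of the loss).** *Let $q=q_\theta$ and $z=z(\theta):=\log(q/p)-\mathcal L(\theta)\mathbf 1$. Then the following statements hold:*

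*(i) Among all $\tilde z$ with $q\propto pe^{\tilde z}$, the vector $z$ is the only one for which $(p,\tilde z)$ is balanced, and it minimizes $\Phi(p,\tilde z)$. Moreover, $\Phi(p,z)=1-e^{-\mathcal L(\theta)}$.*

*(ii) For $v\in\mathbb R^N$ and $\bar v=\sum_iq_iv_i$,*
$$
d\mathcal L(\theta)[v]=\sum_iq_iz_iv_i,\qquad d^2\mathcal L(\theta)[v,v]=\sum_iq_i(1+z_i)(v_i-\bar v)^2. \tag{1}
$$

*(iii) $\mathcal L$ has positive derivative along every open ray from $\theta_p$. Its limits along the rays with directions $e_i$ and $-e_i$ are $\log(1/p_i)$ and $-\log(1-p_i)$, respectively. The set $\mathcal S_c$ is compact for $c<-\log(1-p_1)$.*

*Proof.* See Appendix B.1. ∎

The value $\Phi(p,\tilde z)$ is the generalized KL divergence between the unnormalized measure $pe^{\tilde z}$ and $p$. Statement (i) is the familiar optimization of this divergence over the total mass (see, e.g., Minka, 2005).

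## 3 Convexity Analysis for a Fixed Target

We begin with two general facts. The first is a version of the classical second-order test for quasiconvexity. The second is the linear algebra behind the theory of separable quasiconvex functions of Debreu & Koopmans (1982) and Crouzeix & Lindberg (1986). We prove both in the form needed here.

**Proposition 2 (Convexity of general sublevel sets).** *Let $f$ be a $C^2$ function on an open convex set that is strictly increasing along every ray from a point $x_*$. Suppose that $\nabla^2f(x)$ is positive definite on $\nabla f(x)^\perp$ whenever $f(x)<c_0$. Then $\{f\leq c\}$ is convex for all $c\leq c_0$.*

*Proof.* See Appendix B.2. ∎

**Lemma 3 (Diagonal forms on a hyperplane).** *Let $Q(v)=\sum_id_iv_i^2$, and let $g\neq0$ satisfy $g_i\neq0$ whenever $d_i\leq0$. Let $k\geq 1$, and let $\nu$ be the number of indices with $d_i\leq0$.*

*(i) If $Q$ is negative semi-definite on a $k$-dimensional subspace of $g^\perp$, then either $\nu\geq k+1$, or else $\nu=k$, no $d_i$ vanishes and $\sum_ig_i^2/d_i\geq0$.*

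*(ii) Suppose that at least $k$ of the $d_i$ are negative. If $\nu\geq k+1$, or if $\nu=k$ and $\sum_ig_i^2/d_i>0$, then $Q$ is negative definite on a $k$-dimensional subspace of $g^\perp$.*

*Proof.* See Appendix B.3. ∎

We will apply Lemma 3 with $d=p\chi''(z)$ and $g=p\chi'(z)$, so that $\sum_ig_i^2/d_i=\sum_ip_iG(z_i)$. The task is then to find the smallest value of a balanced configuration that satisfies one of the alternatives in (i).

To state the answer, let $A,B>0$ and $m=A+B$ satisfy
$$
m\leq\tfrac78,\qquad B\leq1-m. \tag{2}
$$
If $A\geq B$, define
$$
\Gamma(A,B)=-\log(1-m)-\zeta-\log(1+\zeta),\qquad\text{where }\zeta>0\text{ solves }\ \zeta e^\zeta=\frac{m}{e(1-m)}. \tag{3}
$$
If $A<B$, set $P=(A,B,1-m)$ and consider the system
$$
\sum_{j=1}^3P_j\chi'(z_j)=0,\qquad \sum_{j=1}^3P_jG(z_j)=0,\qquad \sum_{j=1}^3\frac1{1+z_j}=1,\qquad z_1<-1<z_2<0<z_3. \tag{4}
$$
In terms of its solution, define
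$$
\Gamma(A,B)=-\log\sum_{j=1}^3P_je^{z_j}. \tag{5}
$$

**Lemma 4 (The extremal problem).** *Assume (2). If $A<B$, then (4) has exactly one solution. In both cases, $1-e^{-\Gamma(A,B)}<(1-e^{-2})A$.*

*Furthermore, let $(P,z)$ be a balanced configuration of any length, and let $I=\{i:z_i<-1\}$ and $P_I=\sum_{i\in I}P_i$. Suppose that one of the following holds:*

*(a) The indices with $z_i\leq-1$ have total mass at least $m$.*

*(b) No $z_i$ equals $-1$, $P_I\geq A$, $P_I+P_j\geq m$ for all $j\notin I$, and $\sum_iP_iG(z_i)\geq0$.*

*Then $\Phi(P,z)\geq1-e^{-\Gamma(A,B)}$.*

*Proof.* See Appendix B.4. ∎

The proof first uses Lagrange multipliers to show that an extremal configuration takes only three values. Extremizers with few distinct values are a familiar feature of entropy inequalities (e.g., Harremoës & Topsøe, 2001). We then let the masses vary as well, which identifies the outcomes that carry the three values.

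For $1\leq k\leq n-1$, write $m_k=p_1+\dots+p_{k+1}$. Whenever $m_k\leq7/8$, define
$$
c_k=\Gamma(p_1+\dots+p_k,\;p_{k+1}).
$$
Since $m_1\leq2/3$, the number $c_1=\Gamma(p_1,p_2)$ is defined for every target.

**Theorem 5 (Lowest levels of saddle points).** *Let $p\in S_n$ and $m_k\leq7/8$. Then the following statements hold:*

*(i) Let $\mathcal E$ be an exponential subfamily and $\theta$ a critical point of $\mathcal L|_{\mathcal E}$. If the Hessian of $\mathcal L|_{\mathcal E}$ at $\theta$ has at least $k$ non-positive eigenvalues, then $\mathcal L(\theta)\geq c_k$.*

*(ii) For every $c$ in the non-empty interval $(c_k,-\log(1-m_k))$, there is a $k$-dimensional exponential subfamily on which $\mathcal L$ has a non-degenerate local maximum with value $c$.*

*Proof.* See Appendix B.5. ∎

The case $k=1$ leads to our main result, which answers the first question of the introduction.

**Theorem 6 (Classification of convex sublevel sets).** *Let $p\in S_n$ and $0\leq c<\log(1/p_1)$. Then $\mathcal S_c$ is convex if and only if $c\leq c_1=\Gamma(p_1,p_2)$. Moreover,*
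$$
\Big(2-\frac4e\Big)p_1<1-e^{-c_1}<\Big(1-\frac1{e^{2}}\Big)p_1, \tag{6}
$$
*and neither constant can be improved.*

*Proof.* See Appendix B.6. ∎

Theorem 6 shows that convexity, once lost, does not return until the sublevel set fills the whole space. It also shows that the dimension and the probabilities $p_3,\dots,p_N$ have no further effect on the threshold. The constants in (6) are approximately $0.528$ and $0.865$. The lower one is approached when $p_1=p_2\to0$, and the upper one when $p_1\to0$ with $p_2$ fixed. Table 1 lists some values.

**Table 1:** Thresholds obtained from (3)–(5), rounded.

| target $p$ | $c_1$ | $(1-e^{-c_1})/p_1$ |
|---|---|---|
| uniform, $n=2$ | 0.2550 | 0.675 |
| uniform, $n=10$ | 0.0518 | 0.556 |
| $(0.1,\,0.3,\,0.6)$ | 0.0825 | 0.792 |

For the uniform target, the theorem is a statement about the Shannon entropy of a softmax distribution. For $0<h\leq\log N$, the logit vectors with entropy at least $h$ form a convex set if and only if
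$$
h\geq\log(N-2)+\zeta+\log(1+\zeta),\qquad\text{where }\ \zeta e^\zeta=\frac{2}{e(N-2)}.
$$

### 3.1 Convergence of Gradient Flows on Exponential Subfamilies

We next interpret the threshold in terms of optimization. Let $\mathcal E$ be an exponential subfamily, which need not contain the target, and consider the dynamics
$$
\dot\theta(t)=-\operatorname{grad}\,(\mathcal L|_{\mathcal E})(\theta(t)), \tag{7}
$$
where the gradient is taken with respect to any smooth Riemannian metric on $\mathcal E$. This includes the Euclidean gradient flows in the natural and mean parameters of $\mathcal E$, as well as the natural gradient flow.

**Theorem 7 (Exact level for global convergence).** *Let $p\in S_n$. Then the following statements hold:*

*(i) If $\mathcal L(\theta(0))<c_1$, then $\mathcal L|_{\mathcal E}$ has a unique global minimizer, and the solution of (7) converges to it exponentially.*

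*(ii) For every $c>c_1$, there is a one-dimensional exponential subfamily on which $\mathcal L$ has a strict local minimizer that is not global and has value less than $c$.*

*Proof.* See Appendix B.7. ∎

Thus a stationary variational approximation with loss below $c_1$ is globally optimal, whichever exponential family was used. No larger level gives such a certificate.

## 4 Dimension-Free Analysis Beyond the Threshold

By (6), the threshold is small when there are many outcomes. We therefore turn to the second question and ask how much the loss can increase when natural parameters are averaged. In terms of distributions, this operation is the logarithmic pool $q\propto\prod_j(q^{(j)})^{t_j}$ (Genest & Zidek, 1986).

**Theorem 8 (Subadditivity under averaging).** *Let $r\geq 2$, and let $t_1,\dots,t_r>0$ sum to one. Then, for every target and all $\theta^{(1)},\dots,\theta^{(r)}$,*
$$
1-e^{-\mathcal L\left(\sum_jt_j\theta^{(j)}\right)}\leq\sum_{j=1}^r\Big(1-e^{-\mathcal L(\theta^{(j)})}\Big). \tag{8}
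$$
*The bound is optimal in the following sense. Fix the weights and numbers $\ell_1,\dots,\ell_r>0$, and put $\sigma=\sum_j(1-e^{-\ell_j})$. The supremum of $\mathcal L(\sum_jt_j\theta^{(j)})$ over all $p\in S_r$ and all points with $\mathcal L(\theta^{(j)})\leq \ell_j$ equals $-\log(1-\sigma)$ if $\sigma<1$, and it is infinite otherwise.*

*Proof.* See Appendix B.8. ∎

Inequality (8) extends the union bound of probability theory. In the limit where $q^{(j)}$ is $p$ conditioned on an event, $1-e^{-\mathcal L}$ is the probability of the complementary event, and the pool is $p$ conditioned on the intersection of the events, provided that it is non-empty.

For $r=2$, two points with loss at most $c<\log2$ are joined by a segment on which the loss is at most $-\log(2e^{-c}-1)=2c+O(c^2)$. For $c\geq\log2$, no target-independent bound exists, even with three outcomes.

The theorem also limits the depth of the local minima in Theorem 7(ii). Suppose that $\mathcal E$ contains a point with loss $\delta$. Along the segment from any other point of $\mathcal E$ to this one, $e^{-\mathcal L}$ never falls more than $\delta$ below its initial value.

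## 5 Conclusions and Outlook

We have classified the convex sublevel sets of the KL divergence in its first argument in exponential coordinates. The two rarest outcomes determine the level at which convexity is lost, and this level also marks the first appearance of spurious local minima on exponential subfamilies. Above it, the failure of convexity is controlled by the sharp inequality (8).

Two directions remain open. First, Theorem 5 does not cover indices $k$ with $m_k>7/8$. This restriction does not affect Theorems 6–8. Second, our thresholds describe the worst case over all exponential subfamilies. A fixed family, such as the product distributions or a Boltzmann machine without hidden units, may admit a considerably larger threshold.

## A Sublevel Sets of the Itakura-Saito Divergence

After rescaling the coordinates, an Itakura-Saito ball with the variable in the second argument takes the form
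$$
\Big\{y\in(0,\infty)^n:\ \sum_if(y_i)\leq c\Big\},\qquad f(y)=\frac1y+\log y-1 .
$$
Edelsbrunner et al. (2019, Theorem 12) prove that it is convex for $c\leq\log2-\frac12$ and non-convex for $c>2\log2-1$. We show that their second bound is the exact threshold.

**Theorem 9 (Itakura-Saito balls).** *The above set is convex for all $c\leq2\log2-1$.*

*Proof.* The function $\sum_if(y_i)$ increases strictly along rays from $\mathbf 1$, and $2\log 2-1=2f(2)$. With $u=y-1$, we have
$$
f'=\frac{u}{(1+u)^2},\qquad f''=\frac{1-u}{(1+u)^3},\qquad \frac{f'^2}{f''}=\frac{u^2}{1-u^2}.
$$
By Proposition 2 and Lemma 3(i) with $k=1$, it suffices to prove $\sum_if(y_i)\geq2f(2)$ in two cases. In the first, two of the $y_i$ are at least $2$, and the claim is immediate. In the second, after relabeling, $u_1>1$, $|u_i|<1$ for $i\geq2$, and
$$
\sum_{i\geq2}\frac{u_i^2}{1-u_i^2}\geq\frac{u_1^2}{u_1^2-1}.
$$
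Define $h$ on $[0,\infty)$ by $h(u^2/(1-u^2))=f(1+u)$ for $0\leq u<1$. Its derivative is $(1-u)^2/2$, so $h$ is increasing and concave with $h(0)=0$, and hence subadditive. Also $f(1-u)\geq f(1+u)$ for $0\leq u<1$, as one sees by differentiating. Therefore
$$
\sum_{i\geq2}f(y_i)\geq h\Big(\frac{u_1^2}{u_1^2-1}\Big)=f(1+u_*),\qquad\text{where }u_*>0\text{ and } u_1^{-2}+u_*^{-2}=2.
$$
As a function of $t=u^{-2}$, the quantity $f(1+u)$ has derivative $-u^4/(2(1+u)^2)$, which increases with $t$. By convexity, $f(1+u_1)+f(1+u_*)\geq2f(2)$. ∎

## B Proofs

### B.1 Proof of Lemma 1

The vectors with $q\propto pe^{\tilde z}$ are $\tilde z=\log(q/p)+s\mathbf 1$ with $s\in\mathbb R$. For these,
$$
\Phi(p,\tilde z)=1+e^s(\mathcal L(\theta)+s-1),\qquad \sum_ip_i\chi'(\tilde z_i)=\frac{d}{ds}\Phi(p,\tilde z)=e^s(\mathcal L(\theta)+s).
$$
This proves (i).

Along the line $\theta+tv$, the derivative of $\log q_i$ is $v_i-\bar v$. Hence the first derivative of $\mathcal L$ is $\operatorname{Cov}_q(v,\log(q/p))$, and the second is $\operatorname{Var}_q(v)+\sum_iq_i(v_i-\bar v)^2z_i$. This proves (ii).

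On the ray $\theta_p+tv$, the first derivative equals $t\operatorname{Var}_q(v)$, which is positive for $t>0$ and non-constant $v$. In the directions $e_i$ and $-e_i$, the distribution tends to the point mass at $i$ and to $p$ conditioned on avoiding $i$, respectively. This gives the two limits. Finally, if $1-e^{-c}<p_1$, then (i) gives $\chi(z_i)\leq(1-e^{-c})/p_1<1$ on $\mathcal S_c$. Thus $z(\theta)$ is bounded on $\mathcal S_c$, and the closed set $\mathcal S_c$ is bounded. ∎

### B.2 Proof of Proposition 2

First let $c<c_0$ and $f(x),f(x')\leq c$. For $\rho\in[0,1]$, let $M(\rho)$ be the maximum of $f$ on the segment from $x_*+\rho(x-x_*)$ to $x_*+\rho(x'-x_*)$. The values at the endpoints are at most $c$, the function $M$ is continuous, and $M(0)\leq c$.

If $M(1)>c$, then $c<M(\rho)<c_0$ for some $\rho$. This maximum is attained in the interior of the segment. There the direction $x'-x$ is orthogonal to the gradient and has non-positive second derivative, contrary to the hypothesis. Hence $M(1)\leq c$.

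For $c=c_0>f(x_*)$, the endpoints have values below $c_0$ whenever $\rho<1$. The first case gives $M(\rho)<c_0$, and we let $\rho\to1$. For $c\leq f(x_*)$, the set has at most one point. ∎

### B.3 Proof of Lemma 3

(i) A subspace on which $Q\leq0$ has dimension at most $\nu$, so $\nu\geq k$. Suppose that $\nu=k$, and let $V$ be the given subspace. If $d_i=0$, then $e_i\notin g^\perp$ and $Q\leq0$ on $V\oplus\mathbb Re_i$, which is impossible. Hence $u=g/d$ is well defined. The hyperplane $g^\perp$ is the $Q$-orthogonal complement of $u$, and $Q(u)=\sum_ig_i^2/d_i$. If $Q(u)<0$, then $u\notin g^\perp$ and $Q\leq0$ on $V\oplus\mathbb Ru$, which is again impossible.

(ii) If $\nu\geq k+1$, choose $k$ indices with $d_i<0$ and a further index $j$ with $d_j\leq0$. The vectors of $g^\perp$ supported on these indices form a $k$-dimensional space. It does not contain $e_j$, so $Q$ is negative definite on it. If $\nu=k$ and $Q(u)>0$, then $g^\perp\oplus\mathbb Ru$ is a $Q$-orthogonal decomposition of the whole space, and Sylvester's law of inertia gives the claim. ∎

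### B.4 Proof of Lemma 4

Throughout the proof, we write $b=1/(1+z)$ and $\omega_i=P_i\chi'(z_i)$. Direct computation gives
$$
G(z)=\chi'(z)(1-b),\qquad G'(z)=\chi'(z)(1+b^2). \tag{9}
$$
In particular, $G$ decreases from $\infty$ to $0$ on $(-1,0]$ and increases on $[0,\infty)$. By (9), a configuration is balanced and satisfies $\sum_iP_iG(z_i)=0$ if and only if
$$
\sum_i\omega_i=0,\qquad\sum_i\omega_ib_i=0. \tag{10}
$$
We also use that $\chi'$ attains its minimum $-1/e$ at $z=-1$.

**Step 1: Configurations of type (a).** Define $\zeta$ as in (3), whether or not $A\geq B$. The configuration with masses $(m,1-m)$ and entries $(-1,\zeta)$ is balanced. Its value is
$$
T:=m\chi(-1)+(1-m)\chi(\zeta)=1-(1-m)(1+\zeta)e^\zeta .
$$
Thus $T=1-e^{-\Gamma(A,B)}$ if $A\geq B$.

Since $\chi'(\zeta)\leq7/e<e$, we have $\zeta<1$. Hence $\chi(\zeta)/\chi'(\zeta)=1-(1-e^{-\zeta})/\zeta<1/e$, which gives
$$
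(1-2/e)\,m<T<(1-1/e)^2\,m. \tag{11}
$$
If $A\geq B$, it follows that $T<2(1-1/e)^2A<(1-e^{-2})A$.

The function $F=\chi-\frac{\zeta}{1+\zeta}\chi'$ has derivative $e^z(z-\zeta)/(1+\zeta)$, so it decreases up to $\zeta$ and increases afterwards. Every balanced configuration of type (a) therefore satisfies
$$
\Phi(P,z)=\sum_iP_iF(z_i)\geq mF(-1)+(1-m)F(\zeta)=T. \tag{12}
$$
This remains true if we allow entries $z_i=-\infty$, with the limiting values $\chi=1$ and $\chi'=G=b=0$.

**Step 2: Uniqueness for the system (4).** Let $(P_1,P_2,P_3)$ be any positive probability vector with $P_1+P_2\leq7/8$. We show that (4) has at most one solution, and that it has none unless $P_1<P_2$.

The first equation gives $\chi'(z_3)\leq7/e$, so $z_3<1$. Write $(b_1,b_2,b_3)=(-s,t,\tau)$. Then
$$
t>1,\qquad\tfrac12<\tau<1,\qquad s=t+\tau-1\in(\tau,t).
$$
By (10), the vector $\omega$ is a positive multiple of $(\tau-t,\,-s-\tau,\,s+t)$. Solving for the masses, we get
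$$
P\ \propto\ \Big(s\,\frac{t-\tau}{t+\tau}\,e^{1/s},\ \ t\,\frac{s+\tau}{s-\tau}\,e^{-1/t},\ \ \tau\,\frac{s+t}{1-\tau}\,e^{-1/\tau}\Big).
$$
Since $\tau>\frac12$, the function $h(x)=\log\frac{x+\tau}{x-\tau}-\frac1x$ is positive and decreasing for $x>\tau$. Hence
$$
U:=\log(P_2/P_1)=h(s)+h(t)+\log(t/s)>0 .
$$
Now regard $U$ and $V:=\log(P_3/P_2)$ as functions of $(t,\tau)\in(1,\infty)\times(\frac12,1)$. Using $\frac12<\tau<s<t$, we find
$$
\begin{aligned}
\partial_tU&=h'(s)+h'(t)+\frac1t-\frac1s<0, &
\partial_\tau U&=\frac2{s+\tau}-\frac1s+\frac1{s^2}+\frac{2t}{t^2-\tau^2}>0,\\
\partial_tV&=\frac2{s+t}-\frac1t+\frac{2\tau}{s^2-\tau^2}-\frac1{t^2}>0,\quad &
\partial_\tau V&=\frac1\tau-\frac2{s+\tau}+\frac1{1-\tau}+\frac1{\tau^2}+\frac1{s+t}>0.
\end{aligned}
$$
Consider two distinct points of the rectangle. If the two coordinate differences have opposite signs, then $U$ separates the points. Otherwise $V$ does. Thus $P$ determines $(t,\tau)$, and hence the solution.

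**Step 3: Two test configurations.** Suppose that $A<B$, and let $P=(A,B,1-m)$. Given $z_1<0$ and $z_2\leq0$, let $z_3>0$ be the value that balances the configuration. By (2), the configuration is of type (b) whenever $z_1<-1<z_2$ and $\sum_jP_jG(z_j)\geq0$.

First take $z_1=-1-\delta$ and $z_2=-1+\delta$ with $\delta>0$ small. Since $\chi''(-1)=0$, we have $z_3=\zeta+O(\delta^2)$, and so
$$
\sum_jP_jG(z_j)=\frac{B-A}{e\,\delta}+O(1)>0,\qquad \Phi=T-\frac{B-A}{e}\,\delta+O(\delta^2)<T. \tag{13}
$$

Next take $z_1=-2$ and $z_2=-\delta$ with $\delta\in[0,1)$. At $\delta=0$, the sum $\sum_jP_jG(z_j)$ is negative, because $G(-2)=-4e^{-2}$ and $P_3G(z_3)<P_3\chi'(z_3)=2e^{-2}A$. The sum tends to $\infty$ as $\delta\to1$, so we may choose $\delta\in(0,1)$ at which it vanishes. Then $G(-\delta)<4e^{-2}<G(-0.7)$, which gives $\delta<0.7$.

Since $b_1=-1$, adding the two equations in (10) yields
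$$
P_2H(-\delta)+P_3H(z_3)=0,\qquad\text{where }H(z)=ze^z\,\frac{2+z}{1+z}.
$$
The function $H$ increases on $(0,\infty)$. For $0<\delta<0.7$,
$$
\log\frac{H(\delta)}{|H(-\delta)|}=2\delta+2\operatorname{artanh}\frac\delta2-2\operatorname{artanh}\delta\geq3\delta-2\operatorname{artanh}\delta>0,
$$
where the last inequality follows from concavity and $2\operatorname{artanh}0.7<1.8$. As $P_2\leq P_3$, we conclude that $z_3<\delta$.

Now put
$$
R(z)=\frac{e^z-1}{H(z)}=\frac{(1-e^{-z})(1+z)}{z(2+z)}.
$$
For $z>0$, the inequality $e^z-1\geq z+z^2/2$ gives
$$
(\log R)'(z)=\frac1{e^z-1}-\frac1z+\frac1{(1+z)(2+z)}\leq-\frac1{2+z}+\frac1{(1+z)(2+z)}<0 .
$$
Moreover, $\log\big(R(\delta)/R(-\delta)\big)=2\operatorname{artanh}\delta-\delta-2\operatorname{artanh}(\delta/2)>0$. Therefore $R(z_3)>R(\delta)>R(-\delta)$, and
$$
\Phi=\sum_jP_j(1-e^{z_j})=(1-e^{-2})A+P_3H(z_3)\big(R(-\delta)-R(z_3)\big)<(1-e^{-2})A. \tag{14}
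$$

**Step 4: Existence of a minimizer.** Fix an integer $M\geq3$ and a number $0<\varepsilon\leq\min(A,B)$. Let $\mathcal K$ be the set of balanced configurations of type (b) with length at most $M$ and all masses at least $\varepsilon$, where entries $z_i=-\infty$ are allowed. Let $\beta=\inf_{\mathcal K}\Phi$. In Steps 4–6 we assume that $\beta<T$. By Step 1 or (14), we then also have $\beta<A$.

Take a minimizing sequence. Its entries are bounded above, since $\varepsilon\chi(z_i)\leq\Phi$. After passing to a subsequence, the length and the set $I$ are fixed, the masses converge, and the entries converge in $[-\infty,\infty)$. The limit is balanced and has value $\beta$.

No entry outside $I$ tends to $-1$, for otherwise the limit would be of type (a), contradicting (12). Thus $\sum_{j\notin I}P_jG(z_j)$ stays bounded. Since $G\leq0$ on $[-\infty,-1)$ and $G(z)\to-\infty$ as $z\uparrow-1$, no entry in $I$ tends to $-1$ either. The limit therefore belongs to $\mathcal K$.

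**Step 5: A minimizer takes three values.** Keep the masses of a minimizer fixed and use $y_i=\chi'(z_i)$ as variables. They range over $(-1/e,0]$ for $i\in I$, where $y_i=0$ represents $z_i=-\infty$, and over $(-1/e,\infty)$ for $i\notin I$. By (9),
$$
\frac{d\chi}{dy}=1-b,\qquad\frac{dG}{dy}=(1-b)(1+b^2).
$$
These derivatives are continuous up to the endpoint $z=-\infty$, so both functions have $C^1$ extensions across it.

We apply the Fritz John conditions (Mangasarian & Fromovitz, 1967), which hold at every local minimizer of a $C^1$ problem without any constraint qualification. They provide multipliers $\lambda_0\geq0$, $\lambda\geq0$ and $\mu$, not all zero, such that $\lambda\sum_iP_iG(z_i)=0$ and the polynomial
$$
C(b)=\lambda_0(1-b)-\lambda(1-b)(1+b^2)-\mu
$$
satisfies $C(b_i)=0$ for every finite $z_i$. In addition, $C(0)\leq0$ if some $z_i=-\infty$.

Since $\beta<A\leq P_I$, some entry in $I$ is finite. By balance, some other entry is positive. Hence $C$ has a negative root and a root in $(0,1)$. If $\lambda=0$, this forces $\lambda_0=\mu=0$, which is excluded. We may thus take $\lambda=1$, and (10) holds.

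The product $\omega_ib_i$ is positive for finite $z_i<-1$ and for $z_i>0$, and it vanishes for $z_i\in\{-\infty,0\}$. By (10), some entry must lie in $(-1,0)$. Consequently, the monic cubic
$$
C(b)=b^3-b^2-(\lambda_0-1)b+\gamma,\qquad\gamma=\lambda_0-1-\mu,
$$
has three roots, which we label so that $b_1<0<b_3<1<b_2$. Their sum is $1$, and $C(0)=\gamma=-b_1b_2b_3>0$. In particular, no entry equals $-\infty$.

Merging indices with equal entries preserves both $\Phi$ and membership in $\mathcal K$. We obtain a minimizer of length three that solves (4) for its own masses $(P_1,P_2,P_3)$.

**Step 6: The masses of the minimizer.** Let $\Lambda=\lambda_0\chi-G-\mu\chi'$, so that $\Lambda'(z)=\chi''(z)C(b)$. This derivative is negative on $(z_2,z_3)$, which gives $\Lambda(z_2)>\Lambda(z_3)$. Furthermore, (9) yields
$$
\Lambda(z_j)=\Lambda(z_j)-\Lambda'(z_j)=\lambda_0-e^{z_j}(b_j^2+\gamma).
$$
Since $z_1<z_2$ and $|b_1|=b_2+b_3-1<b_2$, we conclude that
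$$
\Lambda(z_1)>\Lambda(z_2)>\Lambda(z_3). \tag{15}
$$
The constraints on the masses are
$$
P_1\geq A,\qquad P_1+P_2\geq m,\qquad P_1+P_3\geq m,\qquad P_j\geq\varepsilon .
$$
Suppose that they permit moving a small mass $\delta\geq0$ from an index $i$ to an index $j>i$. Apply the Fritz John conditions again, with $\delta$ as an additional variable. As before we may take $\lambda=1$, and the three roots then determine the same $\lambda_0$ and $\mu$. The condition for $\delta$ reads $\Lambda(z_j)-\Lambda(z_i)\geq0$, which contradicts (15). Thus no such move is permitted.

If $P_1+P_2>m$, then $P_1>A$ or $P_2>B$, and mass can be moved from that index to index $3$. Hence $P_1+P_2=m$. If now $P_1>A$, then $P_1+P_3>A+B=m$ by (2), and mass can be moved from index $1$ to index $2$. Hence $P=(A,B,1-m)$. By Step 2, this forces $A<B$.

**Step 7: Conclusion.** If $A\geq B$, then Steps 4–6 show that $\beta<T$ is impossible. Thus $\beta\geq T=1-e^{-\Gamma(A,B)}$, and the upper bound on this number was proved in Step 1.

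If $A<B$, then $\beta<T$ by (13). Steps 4–6 produce a solution of (4), which is unique by Step 2, and $\beta=1-e^{-\Gamma(A,B)}$. The upper bound follows from (14).

In both cases, (12) covers type (a). Any configuration of type (b) lies in $\mathcal K$ for suitable $M$ and $\varepsilon$, which completes the proof. ∎

### B.5 Proof of Theorem 5

At $\theta_p$, the Hessian (1) is positive definite. Let $\theta\neq\theta_p$ and $z=z(\theta)$, and take $d=p\chi''(z)$ and $g=p\chi'(z)$ in Lemma 3. Here $d_i\leq0$ exactly when $z_i\leq-1$, and then $g_i\neq0$.

By (1), the directions annihilated by $d\mathcal L(\theta)$ are represented by $W=\{v\in g^\perp:\bar v=0\}$. Balance gives $g^\perp=W\oplus\mathbb R\mathbf 1$. For $v\in W$ and $s\in\mathbb R$,
$$
Q(v+s\mathbf 1)=e^{-\mathcal L(\theta)}\big(d^2\mathcal L(\theta)[v,v]+s^2\big).
$$
Hence the Hessian on $W$ and the form $Q$ on $g^\perp$ have the same numbers of negative and zero eigenvalues. Set $A=p_1+\dots+p_k$ and $B=p_{k+1}$. These satisfy (2), since $p_{k+1}\leq p_{k+2}\leq1-m_k$.

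(i) At a critical point, the tangent space of $\mathcal E$ lies in $W$, so Lemma 3(i) applies. Any $k$ outcomes have mass at least $A$, and any $k+1$ outcomes have mass at least $m_k$. The two alternatives of Lemma 3(i) thus imply (a) and (b) of Lemma 4, respectively. Lemma 1(i) now gives $\mathcal L(\theta)\geq c_k$.

(ii) The interval is non-empty because $1-e^{-c_k}<A<m_k$. Assign an entry $z_1<0$ to each of the first $k$ outcomes, an entry $z_2<0$ to outcome $k+1$, and the balancing entry $z_3>0$ to all the others.

If $A\geq B$, let $z_1=z_2$ decrease from $-1$ to $-\infty$.

If $A<B$, start at the solution of (4) and decrease $z_2$ to $-1$ with $z_1$ fixed. During this phase, $z_3$, $G(z_2)$ and $G(z_3)$ increase, so the sum $\sum_jP_jG(z_j)$ becomes and stays positive. Then let both $z_1$ and $z_2$ decrease to $-\infty$.

In both cases, Lemma 3(ii) applies at every point of the path except the first. Along the path, $\Phi$ varies continuously from $1-e^{-c_k}$ to the limit $m_k$. Hence, for every $c$ in the stated interval, there is a point $\theta$ with $\mathcal L(\theta)=c$ whose Hessian is negative definite on a $k$-dimensional subspace $V\subset W$. The subfamily $\theta+V$ has the required property. ∎

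### B.6 Proof of Theorem 6

Applying Theorem 5(i) to lines shows that, below the level $c_1$, the Hessian is positive definite on the orthogonal complement of the gradient. By Lemma 1(iii) and Proposition 2, $\mathcal S_c$ is convex for $c\leq c_1$. For $c>c_1$, we distinguish three ranges.

*Case $c_1<c<-\log(1-p_1)$.* By Theorem 5(ii), there is a short segment whose midpoint has loss $c$ and whose endpoints have smaller loss. The gradient at the midpoint is non-zero by Lemma 1(iii). A small translation of the segment along this gradient moves the midpoint out of $\mathcal S_c$ and keeps the endpoints inside.

*Case $-\log(1-p_1)\leq c<\log(1/p_2)$.* By Lemma 1(iii), $\mathcal S_c$ contains the ray from $\theta_p$ with direction $-e_1$. A closed convex set that contains a ray also contains the parallel ray from each of its points (Rockafellar, 1970, Theorem 8.3). Choose the point with loss $c$ on the ray from $\theta_p$ with direction $e_2$. There $z$ takes two values and has mean zero under $q$, so $z_1<0$. By (1), the derivative of $\mathcal L$ in the direction $-e_1$ is $-q_1z_1>0$. The parallel ray thus leaves $\mathcal S_c$, which is therefore not convex.

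*Case $\log(1/p_2)\leq c<\log(1/p_1)$.* Since $N\geq3$, we have $1-p_i\geq p_2$ for every $i$. Thus $\mathcal S_c$ contains the rays from $\theta_p$ in all the directions $-e_i$. Their convex hull is all of $\mathbb R^N/\mathbb R\mathbf 1$, whereas $\mathcal S_c$ is a proper subset.

It remains to prove (6). The upper bound is part of Lemma 4. For $p_1=p_2$, the lower bound is (11). For $p_1<p_2$, the solution of (4) is of type (b) for the parameters $A=B=p_1$. Lemma 4 then gives $\Gamma(p_1,p_2)\geq\Gamma(p_1,p_1)$, and (11) applies again.

If $p_1=p_2\to0$, then $\zeta=O(p_1)$ and $1-e^{-c_1}=2p_1\chi(-1)+O(p_1^2)$. This shows that the lower constant is optimal.

Finally, let $p_1\to0$ with $p_2$ fixed. For the solution of (4), the bound $\Phi<p_1$ forces $z_2,z_3\to0$, and the third equation gives $z_1\to-2$. Since $G(z)/\chi(z)\to2$ as $z\to0$, the second equation yields
$$
\frac{1-e^{-c_1}}{p_1}\longrightarrow\chi(-2)-\tfrac12G(-2)=1-e^{-2}. \qquad\blacksquare
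$$

### B.7 Proof of Theorem 7

(i) Let $c=\mathcal L(\theta(0))<c_1$. By (6) and Lemma 1(iii), the set $\mathcal E\cap\mathcal S_c$ is compact, so it contains a global minimizer of $\mathcal L|_{\mathcal E}$. By Theorem 5(i), every critical point in this set has a positive definite Hessian.

Suppose that $\theta'\neq\theta''$ are two such critical points, with $\mathcal L(\theta'')\leq\mathcal L(\theta')$. By Theorem 6, $\mathcal L\leq\mathcal L(\theta')$ on the segment between them, which contradicts the strict local minimality of $\theta'$. Hence the global minimizer is the only critical point in $\mathcal E\cap\mathcal S_c$.

The flow (7) stays in this compact set, and its limit points are critical, so it converges to the minimizer. Its linearization there is minus the product of two positive definite matrices, the inverse metric and the Hessian. All eigenvalues are therefore negative, and the convergence is exponential.

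(ii) Choose $c'$ with $c_1<c'<\min\{c,-\log(1-p_1)\}$. The set $\mathcal S_{c'}$ is compact and non-convex, so some line contains a point outside $\mathcal S_{c'}$ that lies between two points inside. Minimizing $\mathcal L$ on each side of this point gives two distinct local minimizers $\theta'$ and $\theta''$ on the line, with values at most $c'$. They are strict, because $\mathcal L$ is analytic and non-constant on the line. If their values differ, we are done.

Otherwise the common value is positive, so $g=\nabla\mathcal L(\theta'')\neq0$. Consider the perturbed line
$$
\theta_\varepsilon(t)=(1-t)\theta'+t(\theta''-\varepsilon g).
$$
Let $K$ be a Lipschitz constant of $\mathcal L$ near $\theta'$. Fix a small $\delta>0$ such that $K\delta<\lVert g\rVert/2$ and $t=0$ is the only minimizer of $\mathcal L(\theta_0(t))$ on $[-\delta,\delta]$.

For small $\varepsilon>0$, the minimum of $\mathcal L(\theta_\varepsilon(t))$ on $[-\delta,\delta]$ is attained in the interior. Its value lies between $\mathcal L(\theta')-\varepsilon\lVert g\rVert^2/2$ and $\mathcal L(\theta')$. On the other hand,
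$$
\mathcal L(\theta_\varepsilon(1))=\mathcal L(\theta')-\varepsilon\lVert g\rVert^2+O(\varepsilon^2).
$$
This local minimum is therefore not global, and it is strict by analyticity. ∎

### B.8 Proof of Theorem 8

Let $z^{(j)}=z(\theta^{(j)})$ and $\tilde z=\sum_jt_jz^{(j)}$. The distribution with parameter $\bar\theta=\sum_jt_j\theta^{(j)}$ is proportional to $pe^{\tilde z}$. Each $\tilde z_i$ lies between the smallest and the largest of the $z_i^{(j)}$. Since $\chi$ is non-negative, and first decreases and then increases,
$$
\chi(\tilde z_i)\leq\max_j\chi(z_i^{(j)})\leq\sum_j\chi(z_i^{(j)}).
$$
Multiplying by $p_i$, summing over $i$ and using Lemma 1(i), we get
$$
1-e^{-\mathcal L(\bar\theta)}\leq\Phi(p,\tilde z)\leq\sum_j\Phi(p,z^{(j)})=\sum_j\Big(1-e^{-\mathcal L(\theta^{(j)})}\Big).
$$

For optimality, we drop the ordering convention and choose $p\in S_r$ with $p_j\leq1-e^{-\ell_j}$ for $j\leq r$. Let $\theta^{(j)}=\theta_p-Re_j$ with $R>0$. By Lemma 1(iii), $\mathcal L(\theta^{(j)})<-\log(1-p_j)\leq\ell_j$. As $R\to\infty$, the distribution with parameter $\bar\theta$ tends to the point mass at outcome $r+1$, so
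$$
\mathcal L(\bar\theta)\longrightarrow-\log\Big(1-\sum_{j\leq r}p_j\Big).
$$
If $\sigma<1$, take $p_j=1-e^{-\ell_j}$. If $\sigma\geq1$, let $\sum_{j\leq r}p_j$ tend to $1$. ∎
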